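# Entanglement Phases of Random States with Translation Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the entanglement of a Haar random state splits into several phases. Nakata and Murao asked whether the maximally entangled phase survives when the state has translation symmetry. We answer this question for zero-momentum states on a ring with an even number of qudits of fixed dimension, measuring entanglement by the rescaled purity $R$ of half of the ring. The phase exists, but it differs from the one without symmetry. In the limit of a large ring, we show that 1. the probability of $R\le s$ has an explicit rate function for $1<s\le 7/4$, and a rate of order $2-s$ for $7/4<s<2$, 2. the free energy is explicit at every positive temperature and has a first-order transition, at which $R$ jumps from $2$ to about $1.58$, and 3. conditioned on $R\le s\le 7/4$, the entanglement spectrum is that of a maximally entangled state superposed with squeezed Gaussian noise. The main tool is a structure theorem: every ensemble of such states with bounded mean rescaled purity is a low-information mixture of ensembles whose mean purity asymptotically obeys Wick's formula.

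## I. Introduction

A random pure state of a large bipartite system is almost maximally entangled, and its entanglement hardly fluctuates [1, 2]. The rare fluctuations nevertheless have a rich structure. Facchi et al. [3], De Pasquale et al. [4], and Nadal, Majumdar and Vergassola [5] found that they fall into a maximally entangled, a typical and a separable phase, each with its own entanglement spectrum. These results rest on the invariance of the ensemble under local unitaries, which turns the Schmidt coefficients into a Coulomb gas.

A spatial symmetry destroys this invariance. Nakata and Murao [6] proved that a random translation invariant state is nevertheless typically about as entangled as an unconstrained one. In numerical samples of ten qubits they saw traces of the typical and separable phases. The maximally entangled phase is too rare to be sampled, and they left its existence open. Much is now known about typical entanglement in the presence of conserved charges [7, 8] and of permutation symmetry [9]. For the maximally entangled phase of translation invariant states, we know of no earlier result.

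Here we solve the problem for the half-ring purity of zero-momentum states on even rings. We obtain the free energy at all positive temperatures and show that it has a first-order transition. For $1<R\le 7/4$ we also obtain the exact rate function and the entanglement spectrum. In this range, an optimal way to be atypically entangled is to place a macroscopic weight on one maximally entangled state and to squeeze the fluctuations around it. A suitable state is the product of maximally entangled pairs on antipodal sites, known as the crosscap or entangled antipodal pair state [10, 11]. Condensation of a random vector is familiar under constraints on an expectation value [12]. Here it is caused by a constraint on entanglement.

The difficulty is to exclude every other mechanism when no eigenvalue density is available. Our approach is in the spirit of nonlinear large deviations [13]. From stochastic localization [14, 15] we borrow the idea of decomposing a measure by observing it through weak Gaussian channels. The new point is that translation symmetry makes the gradient of the purity nearly affine once such observations are given.

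Section II fixes the notation and Section III recalls the case without symmetry. The results are stated in Section IV. We prove the structure theorem in Section V, derive a variational bound in Section VI, and evaluate it in Section VII. The proofs are completed in Section VIII, and Section IX discusses what remains open.

## II. Preliminaries

We consider a ring of $n=2m$ qudits of dimension $d\ge2$, divided into $A=\{1,\dots,m\}$ and its complement $\bar A$, and put $N=d^m$. All limits are taken as $n\to\infty$ with $d$ fixed. For $k\in\mathbb Z_n$, $|k|$ denotes the distance from $0$ on the ring.

### A. Translation Invariant States and Rescaled Purity

Let $T$ be the shift by one site, $\mathcal K$ the subspace of vectors fixed by $T$, and $\Pi=\frac1n\sum_kT^k$ the projection onto $\mathcal K$. The dimension $D=\operatorname{Tr}\Pi$ satisfies $N^2\le nD\le N^2+nN$. We write $|\phi\rangle\sim\mathsf H_{\mathcal K}$ for a Haar random state in $\mathcal K$. Its rescaled purity is
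$$R(\phi)=N\operatorname{Tr}[(\phi^A)^2]\in[1,N].$$

We identify the vector $N^{-1/2}\sum_{x,y}X_{xy}|x\rangle^A|y\rangle^{\bar A}$ with the $N\times N$ matrix $X$. With $\tau=N^{-1}\operatorname{Tr}$, we write
$$\langle X|Y\rangle=\tau(X^*Y),\qquad (X,Y)=\operatorname{Re}\langle X|Y\rangle,\qquad R(X)=\|X\|_4^4=\tau[(XX^*)^2].$$
The Hilbert norm satisfies $\|X\|\le\|X\|_4\le N^{1/4}\|X\|$. Since $T^m$ acts as transposition, the matrices in $\mathcal K$ are symmetric. The identity matrix $I$ belongs to $\mathcal K$. It is the antipodal pair state, and $R(I)=1$. If $\mathbb F$ swaps the regions $A$ of two copies of the ring, then
$$\tau(X_0^*X_1X_2^*X_3)=N\langle X_0\otimes X_2|\mathbb F|X_3\otimes X_1\rangle. \tag{1}$$

The partial trace of a permutation of sites equals $d^L$ times a permutation of the remaining sites, where $L$ counts the cycles contained in the traced set. For $k\ne0$, every cycle of $T^k$ meets $A$. Hence tracing $T^k$ over any subset of $\bar A$ gives a permutation operator.

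### B. Gaussian Vectors and Relative Entropy

Let $G$ be the Gaussian vector in $\mathcal K$ whose law $\gamma$ has density proportional to $e^{-D\|G\|^2}$. Independent copies are denoted by $G'$, $G_1$, $G_2$, and so on. The direction $G/\|G\|$ has law $\mathsf H_{\mathcal K}$. It is independent of $\|G\|^2$, which has mean $1$ and variance $1/D$. By the preceding paragraph,
$$\omega:=\mathbb E\,GG^*=\frac N{nD}\sum_k\operatorname{Tr}_{\bar A}T^k=I+O(n/N) \tag{2}$$
in operator norm.

Let $\overline{\operatorname{tr}}$ be the normalized trace of real-linear operators on $\mathcal K$, so that $\overline{\operatorname{tr}}\,\mathcal B=\mathbb E(G,\mathcal BG)$. For a law $\nu$ on $\mathcal K$, put $\operatorname{kl}(\nu)=\mathrm{KL}(\nu\|\gamma)/D$, where KL is the relative entropy. Let $X\sim\nu$ have mean $M$ and let $Y=X-M$. For any positive definite $\mathcal B$, comparing densities gives
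$$\operatorname{kl}(\nu)=\mathbb E\|X\|^2-\mathbb E(Y,\mathcal BY)+\overline{\operatorname{tr}}\ln\mathcal B+\tfrac1D\mathrm{KL}\big(\nu\,\big\|\,\mathrm{law}(M+\mathcal B^{-1/2}G)\big). \tag{3}$$

We use three standard facts [16, 17].

- *Poincaré inequality.* A vector-valued polynomial $F$ satisfies $\mathbb E\|F(G)-\mathbb EF(G)\|^2\le\mathbb E\|dF_G(G')\|^2$.
- *Concentration.* A $1$-Lipschitz function of $G$ exceeds its mean, or its median, by $t$ with probability at most $e^{-Dt^2}$.
- *Talagrand's inequality.* If $\mathcal B\ge h>0$, then $Y$ and $G$ can be coupled so that $h\,\mathbb E\|Y-\mathcal B^{-1/2}G\|^2$ is at most the last term of (3).

## III. Entanglement Phases without Symmetry

For comparison, we recall the results of [3–5] for a Haar random state in the whole Hilbert space, whose dimension is $N^2$. The typical value of $R$ is $2$. For $1<s<2$, the probability of $R\le s$ decays exponentially in $N^2$. Its rate vanishes quadratically at $s=2$.

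In the maximally entangled phase $s<5/4$, the rate is $-\frac12\ln(s-1)$ plus a constant, and the entanglement spectrum is a semicircle separated from zero. Under the Gibbs weight $e^{-\beta N^2R}$, the purity decreases continuously as $\beta$ grows from zero. The transition at $s=5/4$ is of third order.

## IV. Entanglement Phases with Translation Symmetry

For $0\le\rho<1$, define
$$w_\rho=\frac{\rho^2}{1-\rho+\rho^2},\qquad s_\rho=2-w_\rho^2-2w_\rho(1-w_\rho)\rho=1+\frac{(1-\rho)^2(1+2\rho^2)}{(1-\rho+\rho^2)^2}. \tag{4}$$
The expression $w^2+2w(1-w)\rho$ increases in both variables, and $w_\rho$ increases with $\rho$. Thus $\rho\mapsto s_\rho$ is a decreasing bijection onto $(1,2]$, and we can define $\Phi$ on $(1,2]$ by
$$\Phi(s_\rho)=-\ln(1-w_\rho)-\tfrac12\ln(1-\rho^2). \tag{5}$$
As $s\to1$ we have $\Phi(s)=-\frac34\ln(s-1)+O(1)$, and as $s\to2$ we have $\Phi(s)\sim\frac32(1-s/2)^{2/3}$. In particular,
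$$\beta_c:=\min_{1<s<2}\frac{\Phi(s)}{2-s}$$
is attained and positive. Numerically, $\beta_c\approx1.63$, and the minimizer is $s_c\approx1.58$.

**Theorem 1.** *Let $|\phi\rangle\sim\mathsf H_{\mathcal K}$, with $d\ge2$ fixed and $n\to\infty$ through even values.*

*(a) For $1<s\le7/4$,*
$$-\tfrac1D\ln\operatorname{Prob}[R(\phi)\le s]\to\Phi(s).$$

*(b) For $7/4<s<2$, all limit points of the same quantity lie between $\beta_c(2-s)$ and $\min\{\Phi(s),6(2-s)\}$.*

*(c) For $s>2$,*
$$-\tfrac{\sqrt N}D\ln\operatorname{Prob}[R(\phi)\ge s]\to\sqrt{s-2}.$$

By (a), the exponent $1/2$ of Section III becomes $3/4$. By (b), the rate vanishes linearly at the typical value, so a quadratic regime can survive only in a window that shrinks with $n$. Part (b) also shows that formula (a) fails close to $s=2$. Part (c), which is much easier, confirms the separable phase seen in [6].

Although (b) is not exact, the thermodynamics at positive temperature is determined completely.

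**Theorem 2.** *In the setting of Theorem 1, for every $\beta\ge0$,*
$$f(\beta):=\lim-\tfrac1D\ln\mathbb E\,e^{-\beta DR(\phi)}=\min_{1<s\le2}\,[\Phi(s)+\beta s].$$
*Under the measure proportional to $e^{-\beta DR}\,d\mathsf H_{\mathcal K}$, the rescaled purity converges in probability to $2$ if $\beta<\beta_c$. If $\beta>\beta_c$, it converges to $s_\rho<s_c$, where $\rho$ is the larger solution in $(0,1)$ of*
$$\beta=\frac{(1-\rho+\rho^2)^2}{2\rho(1+\rho)(1-\rho)^2}. \tag{6}$$

The purity therefore does not respond to the temperature until $\beta_c$, where it jumps. The next theorem describes the phase that it jumps into.

**Theorem 3.** *In the setting of Theorem 1, let $1<s=s_\rho\le7/4$ and put*
$$w=w_\rho,\qquad a=\sqrt{(1-w)(1-\rho)/2},\qquad b=\sqrt{(1-w)(1+\rho)/2}.$$
*Let $\mu_s$ be the spectral law of $|\sqrt w+a\mathsf s_1+ib\mathsf s_2|^2$, where $\mathsf s_1,\mathsf s_2$ are free semicircular elements of variance one. Conditioned on $R(\phi)\le s$, the empirical eigenvalue distribution of $N\phi^A$ converges weakly to $\mu_s$ in probability. The entanglement entropy satisfies*
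$$S(\phi^A)-\ln N\to-\int x\ln x\,d\mu_s(x)$$
*in probability.*

For $s\le3/2$ we have $\rho>2-\sqrt2$, which is equivalent to $\sqrt w>2a$. The real part of $\sqrt w+a\mathsf s_1+ib\mathsf s_2$ is then strictly positive. Hence $\mu_s$ is separated from zero, which is the signature of the maximally entangled phase.

## V. Wick's Formula for Translation Invariant Ensembles

For a law $\nu$ on $\mathcal K$, write $X=M+Y$ with $M=\mathbb EX$, and put $v=MM^*$ and $u=\mathbb EYY^*$. Define
$$W(\nu)=2\tau[(u+v)^2]-\tau(v^2)+2\operatorname{Re}\mathbb E\,\tau(M^*YM^*Y). \tag{7}$$
This is the value that the planar terms of Wick's formula assign to $\mathbb ER(X)$. It depends only on the first two moments of $\nu$.

**Theorem 4.** *Let $X$ be a random vector in $\mathcal K$ with all moments finite and $\mathbb ER(X)\le3$. There is a random variable $Z$ whose mutual information with $X$ is $o(D)$, and for which the conditional law $\nu_Z$ of $X$ satisfies*
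$$\mathbb E\,\big|\mathbb E[R(X)|Z]-W(\nu_Z)\big|=o(1).$$
*Both estimates are uniform in the law of $X$.*

On $\mathcal K$, define the real-multilinear maps
$$\mathsf V(X_1,X_2,X_3)=\frac16\sum_{\pi\in S_3}\Pi\big(X_{\pi1}X_{\pi2}^*X_{\pi3}\big),\qquad \mathsf R(X_0,X_1,X_2,X_3)=\big(X_0,\mathsf V(X_1,X_2,X_3)\big).$$
The form $\mathsf R$ is the symmetric polarization of $R$, and Hölder's inequality gives $|\mathsf R|\le\prod_i\|X_i\|_4$. Because the matrices are symmetric,
$$3\mathsf R(X,X,Y,Y)=2\tau(XX^*YY^*)+\operatorname{Re}\tau(X^*YX^*Y).$$
Let $Y'$ be an independent copy of $Y$. Expanding $R(M+Y)$ gives
$$\mathbb ER(X)-W(\nu)=4\,\mathbb E\mathsf R(M,Y,Y,Y)+\mathbb E\big[R(Y)-3\mathsf R(Y,Y,Y',Y')\big]+\operatorname{Re}\mathbb E\tau(Y^*Y'Y^*Y'). \tag{8}$$
By (1), the last term obeys
$$|\mathbb E\tau(Y^*Y'Y^*Y')|\le N\|\mathbb E\,Y\otimes Y\|^2\le N\,\mathbb E|\langle Y|Y'\rangle|^2. \tag{9}$$

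Translation symmetry enters through the following lemma.

**Lemma 1.** *There is a constant $C$ such that, for every $X\in\mathcal K$,*
$$\mathbb E\|\mathsf V(X,G,G')\|^2\le\frac Cn\|X\|^2,\qquad \mathbb E\big\|\mathsf V(X,G,G)-\tfrac23X\big\|^2\le\frac Cn\|X\|^2,\qquad \mathbb E\|\mathsf V(G,G,G)-2G\|^2\le\frac Cn.$$

*Proof.* For any matrix $B$ we have $\|\Pi B\|^2=D\,\mathbb E|\langle G''|B\rangle|^2$, where $G''$ is a third copy of $G$. By cyclicity and complex conjugation, $X$ can be moved to the first position in (1). Each of the six products in $\mathsf V(X,G,G')$ therefore has, after projection, the mean square norm
$$\frac{N^2}{D^2}\operatorname{Tr}\big[(|X\rangle\langle X|\otimes\Pi)\,\mathbb F\,(\Pi\otimes\Pi)\,\mathbb F\big]\le\frac{\|X\|^2}{n}\sum_{i,j,k}d^{L(i,j,k)-n}.$$
Here $L(i,j,k)$ counts the cycles of $(I\otimes T^i)\mathbb F(T^j\otimes T^k)\mathbb F$ that lie in the second ring.

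If $F$ sites of that ring are fixed, then $L\le(n+F)/2$. A site $z\in A$ is fixed exactly when $i+j=0$ and $z+j\in A$. A site $z\in\bar A$ is fixed exactly when $i+k=0$ and $z+k\in\bar A$. Thus $F=n-2|j|$ if $j=k=-i$, and $F\le m$ otherwise. The sum is at most $\sum_jd^{-|j|}+n^3d^{-m/2}=O(1)$, which proves the first bound.

By (2),
$$\mathbb E\mathsf V(X,G,G)=\tfrac13\Pi(\omega X+X\bar\omega)=\tfrac23X+O(n/N)\|X\|.$$
The second bound now follows from the first by the Poincaré inequality. The third follows from the second in the same way, since $\mathsf V(G,G,G)-2G$ has mean zero and differential $3\mathsf V(G',G,G)-2G'$. ∎

*Proof of Theorem 4.* Put $\sigma=n^{1/10}$ and $Z_i=X+\sigma G_i$ for $1\le i\le2\lceil\sigma\rceil$, with the $G_i$ independent of $X$. Let $\mathcal F_i$ be generated by $Z_1,\dots,Z_i$, and write $\mathbb E_i$ for the conditional expectation. Put $M_i=\mathbb E_iX$ and $Y_i=X-M_i$.

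The mutual information of $X$ with all the $Z_i$ is at most the mean relative entropy of their law given $X$ with respect to pure noise. This equals $2\lceil\sigma\rceil D\,\mathbb E\|X\|^2/\sigma^2=o(D)$.

*Choice of $Z$.* The Clarkson–McCarthy inequality [18] states that
$$R\big(\tfrac{B+B'}2\big)+R\big(\tfrac{B-B'}2\big)\le\tfrac12\big(R(B)+R(B')\big).$$
Jensen's inequality gives $\mathbb ER\big(\frac{M_{i+1}+M_i}2\big)\ge\mathbb ER(M_i)$, so
$$\mathbb ER(M_{i+1}-M_i)\le8\big(\mathbb ER(M_{i+1})-\mathbb ER(M_i)\big).$$
These quantities sum to at most $24$. Hence two consecutive ones are at most $24/\sigma$. We relabel the three times involved as $0,1,2$, and let $Z$ consist of the observations up to time $1$.

Below, primes denote a copy of $(X,Z_2)$ that is conditionally independent given $\mathcal F_1$. By Hölder's inequality, changing the time index of any argument of $\mathsf R$, or of the trace in (9), among $0,1,2$ costs $O(\sigma^{-1/4})$ in $L^1$. It therefore suffices to show that each of the three terms in (8), with $\mathbb E_1$ in place of $\mathbb E$ and with convenient indices, tends to zero in $L^1$.

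For a random operator $\mathcal A$ on $\mathcal K$, put $[\mathcal A]^2=\mathbb E\|\mathcal AG\|^2$, with $G$ independent of everything else. This is a Hilbert norm, so $\mathbb E_1\mathcal A$ is the best $\mathcal F_1$-measurable approximation to $\mathcal A$.

*First term.* By Lemma 1, $\mathsf V(M_0,X,\cdot)$ is within $O(\sigma/\sqrt n)$ of the $\mathcal F_1$-measurable operator $\mathsf V(M_0,Z_1,\cdot)$. Hence $[\mathsf V(M_0,Y_1,\cdot)]=O(\sigma/\sqrt n)$. The vector $Q=Y_1+\sigma G_2$ is $\mathcal F_2$-measurable. Expanding it and using Lemma 1 again, we find
$$\mathsf V(M_0,Y_1,Y_1)=\mathsf V(M_0,Q,Q)-\tfrac23\sigma^2M_0+O_{L^2}(\sigma^2/\sqrt n).$$
We pair this with $Y_2$. Since $\mathbb E_2Y_2=0$, the measurable terms drop out, and $\mathbb E_1\mathsf R(M_0,Y_1,Y_1,Y_2)\to0$ in $L^1$.

*Second term.* Let $\mathcal A=\mathsf V(Y_0,Y_0,\cdot)$ and $\bar{\mathcal A}=\mathbb E_1\mathcal A$. By Lemma 1, $\mathcal A$ is within $O(\sigma^2/\sqrt n)$ of the $\mathcal F_1$-measurable operator
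$$\mathsf V(Y_0+\sigma G_1,Y_0+\sigma G_1,\cdot)-\tfrac23\sigma^2.$$
Hence $[\mathcal A-\bar{\mathcal A}]=O(\sigma^2/\sqrt n)$. For the $\mathcal F_2$-measurable vector $Q=Y_0+\sigma G_2$, we obtain
$$\begin{aligned}\mathsf V(Q,Q,Q)&=\mathsf V(Y_0,Y_0,Y_0)+3\sigma\mathcal AG_2+3\sigma^2\mathsf V(Y_0,G_2,G_2)+\sigma^3\mathsf V(G_2,G_2,G_2)\\&=\mathsf V(Y_0,Y_0,Y_0)+3\bar{\mathcal A}(Q-Y_0)+2\sigma^2Q+O_{L^2}(\sigma^3/\sqrt n).\end{aligned}$$
Pairing with $Y_2$ gives
$$\mathbb E_1\big[\mathsf R(Y_2,Y_0,Y_0,Y_0)-3\mathsf R(Y_2,Y_0,Y_0',Y_0')\big]\to0\quad\text{in }L^1.$$

*Third term.* For fixed $B\in\mathcal K$, the conditional mean estimates $\langle B|X\rangle$ at least as well as $\langle B|Z_2\rangle$ does. Thus $\mathbb E_1|\langle B|Y_2\rangle|^2\le\sigma^2\|B\|^2/D$. By (9),
$$|\mathbb E_1\tau(Y_2^*Y_2'Y_2^*Y_2')|\le\frac{N\sigma^2}D\,\mathbb E_1\|Y_2\|^2,$$
which tends to zero in $L^1$. ∎

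## VI. The Entropic Cost of Low Purity

We next bound $\operatorname{kl}(\nu)$ in terms of $W(\nu)$. For $M\in\mathcal K$ and $v=MM^*$, define the real-linear operator
$$\mathcal C_MY=\Pi(vY+MY^*M)$$
on $\mathcal K$. It is symmetric, and it is positive semidefinite because $(Y,\mathcal C_MY)=\frac12\|M^*Y+Y^*M\|^2$. Equation (7) becomes
$$W(\nu)=2\tau[(u+v/2)^2]+\tfrac12\tau(v^2)+2\,\mathbb E(Y,\mathcal C_MY). \tag{10}$$

**Lemma 2.** *Uniformly in $M\in\mathcal K$, with $w=\tau(v)$,*
$$\overline{\operatorname{tr}}\,\mathcal C_M=(1+o(1))\,w,\qquad \overline{\operatorname{tr}}\,\mathcal C_M^2\le\tfrac32w^2+\big(\tfrac12+o(1)\big)\|v\|^2.$$

*Proof.* The first trace is $\tau(v\omega)$, so (2) applies. For the second, put
$$v_l=T^l(v\otimes I)T^{-l},\qquad \bar v=\frac1n\sum_lv_l,\qquad \Gamma(k,l)=N^{-2}\operatorname{Tr}(T^kv_lv_0).$$
Operators on the whole ring are given the norm $\|O\|^2=N^{-2}\operatorname{Tr}O^*O$. The phase invariance of $G$ gives
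$$\overline{\operatorname{tr}}\,\mathcal C_M^2=\mathbb E\|\Pi(vG)\|^2+\mathbb E\|\Pi(MG^*M)\|^2. \tag{11}$$
We drop the projection in the last term, and use $\Pi v_0\Pi=\Pi\bar v$ and $nD\ge N^2$. This gives
$$\overline{\operatorname{tr}}\,\mathcal C_M^2\le\frac1D\operatorname{Tr}[\Pi(\bar v+v_m)v_0]\le\|\bar v\|^2+w^2+\frac1n\sum_{k\ne0}\sum_l|\Gamma(k,l)|+\sum_{k\ne0}|\Gamma(k,m)|. \tag{12}$$

*The double sum.* Let $k\neq0$, and let $J$ be the set of the $g=m-|l|$ sites outside $A\cup(A+l)$. Since $\operatorname{Tr}_JT^k$ is unitary and $v_lv_0$ acts trivially on $J$, we have $|\Gamma(k,l)|\le d^{-g}\|v\|^2$.

We can also view $\operatorname{Tr}(T^kv_lv_0)$ as a complete contraction of two copies of the tensor $v$, without free loops. An index leaving one copy can return to the same copy only if its first shift lands in the support of that copy or in $J$. Each copy therefore has at most $m-|k|+g$ self-contractions. Each self-contraction multiplies the Euclidean norm by at most $\sqrt d$, so $|\Gamma(k,l)|\le d^{g-|k|}\|v\|^2$.

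Together the two bounds give $|\Gamma(k,l)|\le d^{-(g+|k|)/3}\|v\|^2$. The third term of (12) is thus $O(1/n)\|v\|^2$.

*The last sum.* For $l=m$, the self-contractions of each copy join the row index $x_j$ to the column index $y_{j+k}$ whenever $j,j+k\in A$. Call this contraction $\Theta_k$, and let $P_k$ be the orthogonal projection onto the range $\mathcal R_k$ of $\Theta_k^*$. Since $\Theta_k\Theta_k^*=d^{m-|k|}$, the Cauchy–Schwarz inequality gives
$$|\Gamma(k,m)|\le d^{-|k|}\|P_kv\|^2.$$

The space $\mathcal R_k$ has an orthogonal basis of $d^{2|k|}$ zero-one matrices $E$, obtained by fixing the uncontracted indices and imposing $x_j=y_{j+k}$ on the others. Each has $\|E\|^2=d^{-|k|}$ and at most one nonzero entry per column. Note that $\mathcal R_0=\mathbb CI$. Fix $k_0$ and consider $|k|,|k'|\le k_0$.

- If $k\ne k'$, a common entry of two basis matrices requires $y_{j+k}=y_{j+k'}$ for at least $m-2k_0$ values of $j$. Hence $\mathcal R_k$ and $\mathcal R_{k'}$ are asymptotically orthogonal.
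- If $k\ne0$, a common entry of the translates $E_0$ and $E_l$ requires $y_j=y_{j+k}$ for at least $|l|-k_0$ sites $j\in A\setminus(A+l)$ with $j+k\in A$. This holds for a fraction at most $d^{k_0-|l|}$ of the columns. Hence the average $\bar E$ of the translates has $\|\bar E\|^2=O_{k_0}(1/n)$.

Let $P$ project onto the sum of the $\mathcal R_k$ with $1\le|k|\le k_0$. The first point and $d\ge2$ give
$$\sum_{k\ne0}|\Gamma(k,m)|\le\tfrac12\|Pv\|^2+(2^{1-k_0}+o(1))\|v\|^2.$$
For any matrix $B$, the operator $\bar B$ is an average of translates of $(B_0+B_m)/2$, so $\|\bar B\|^2\le\frac12(\|B\|^2+|\tau B|^2)$. We apply this to $B=v-Pv$ and use both points to get
$$\|\bar v\|^2\le\tfrac12\|v-Pv\|^2+\tfrac12w^2+o(1)\|v\|^2.$$
Inserting these bounds in (12) and letting $k_0\to\infty$ after $n\to\infty$ completes the proof. ∎

For $w,\rho\in[0,1)$ and $p\in(0,\frac12]$, define
$$\begin{aligned}c(w,\rho,p)&=-\ln(1-w)-p\ln(1-\rho)-(1-p)\ln\frac{1-p+p\rho}{1-p},\\ \delta(w,\rho,p)&=2w(1-w)\rho+w^2(3-1/p),\end{aligned}$$
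and let $\Phi_-(s)=\inf\{c:\delta\ge2-s\}$.

**Lemma 3.** *Let $1<s<2$. If laws $\nu_n$ on $\mathcal K$ satisfy $\mathbb E\|X\|^2\to1$ and $\limsup W(\nu_n)\le s$, then $\liminf\operatorname{kl}(\nu_n)\ge\Phi_-(s)$.*

*Proof.* The three terms of (10) are nonnegative, hence bounded. Passing to a subsequence, we may assume that $\operatorname{kl}(\nu_n)$ has a finite limit and that
$$\tau(v)\to w,\qquad \tfrac32\tau(v)^2+\tfrac12\tau(v^2)\to q,\qquad \mathbb E(Y,\mathcal C_MY)\to\xi.$$
Since $\tau(u+v/2)\to1-w/2$, equation (10) yields
$$s\ge2-2w-w^2+q+2\xi. \tag{13}$$
In particular $w>0$. Also $w<1$, because otherwise (3) with a large scalar $\mathcal B$ would make $\operatorname{kl}(\nu_n)$ diverge. Put
$$p=\frac{w^2}q\le\frac12,\qquad \rho=\max\Big\{0,\,1-\frac\xi{w(1-w)}\Big\}.$$
Then (13) implies $\delta(w,\rho,p)\ge2-s$.

Suppose first that $\rho<1$. Take $\mathcal B=h+\kappa\,\mathcal C_M$, where $h>0$ and $\kappa\ge0$ are given by
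$$h=\frac{1-p}{(1-w)(1-p+p\rho)},\qquad h+\frac{\kappa w}p=\frac1{(1-w)(1-\rho)}. \tag{14}$$
Substitution gives $\mathbb E(Y,\mathcal BY)\to h(1-w)+\kappa\xi=1$.

We bound the determinant of $\mathcal B$ by two moments, as in [19]. The function
$$\varphi(\lambda)=\frac{\ln(1+\kappa\lambda/h)}\lambda=\int_0^{\kappa/h}\frac{dt}{1+t\lambda}$$
is convex and nonincreasing. Apply Jensen's inequality to the eigenvalues of $\mathcal C_M$, each weighted by its size, and then use Lemma 2:
$$\overline{\operatorname{tr}}\ln\mathcal B\ge\ln h+\overline{\operatorname{tr}}\,\mathcal C_M\cdot\varphi\Big(\frac{\overline{\operatorname{tr}}\,\mathcal C_M^2}{\overline{\operatorname{tr}}\,\mathcal C_M}\Big)\ge\ln h+w\,\varphi(w/p)-o(1)=c(w,\rho,p)-o(1). \tag{15}$$
Equation (3) now gives $\lim\operatorname{kl}(\nu_n)\ge c(w,\rho,p)\ge\Phi_-(s)$.

If $\rho=1$, the same argument applies with any smaller value in (14), for which $\lim\mathbb E(Y,\mathcal BY)\le1$. It makes $\operatorname{kl}(\nu_n)$ diverge, so this case does not occur. ∎

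## VII. Solution of the Variational Problem

The value $p=1/2$ corresponds to a mean $M$ that is asymptotically proportional to a maximally entangled state. We now show that this value is optimal in the cases we need.

**Lemma 4.** *(a) For $1<s=s_\rho\le7/4$, the unique minimizer defining $\Phi_-(s)$ is $(w_\rho,\rho,\frac12)$. Hence $\Phi_-(s)=\Phi(s)$.*

*(b) For every $\beta\ge0$,*
$$\inf(c-\beta\delta)=\min_{1<s\le2}[\Phi(s)-\beta(2-s)].$$
*In particular, $\Phi_-(s)\ge\beta_c(2-s)$ for $1<s<2$.*

*Proof.* We have $\delta\le\min\{1,\,2w,\,5w-w^2/p\}$. Consequently, the sets $\{\delta\ge\delta_0,\ c\le c_0\}$ are compact for $\delta_0>0$. The infimum in (a) is therefore attained, and so is the one in (b) whenever it is negative.

Put $y=\rho/(1-p+p\rho)$ and $\ell(y)=-\ln(1-y)-y$. Then
$$\rho=\frac{y(1-p)}{1-py}\le y,\qquad c=-\ln(1-w)+p\ell(y)-\ell(py),$$
and
$$\partial_wc=\frac1{1-w},\qquad \partial_\rho c=\frac{py}{1-\rho},\qquad \partial_pc=\ell(y).$$
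At $\rho=0$ we have $\partial_\rho c=0<\partial_\rho\delta$, so a minimizer of either problem has $\rho>0$. In (a), the constraint is then active and has a Lagrange multiplier $\beta>0$. In both problems, $c-\beta\delta$ is stationary in $w$ and $\rho$. These two equations give
$$\beta=\frac{py}{2w(1-w)(1-\rho)},\qquad z:=\frac w{1-w}=\frac{py\rho}{1-2py}. \tag{16}$$
For $p=\frac12$ they reduce to $w=w_\rho$ and (6), and then $\delta=2-s_\rho$ and $c=\Phi(s_\rho)$.

It remains to exclude $p<\frac12$. In that case we also have stationarity in $p$, that is, $\ell(y)=\beta w^2/p^2$. With (16), this reads
$$\psi(y):=\frac{2(1-y)\ell(y)}y=\frac{(1-py)z}p=\frac{y^2(1-p)}{1-2py}. \tag{17}$$
The series $\psi(y)=y-\sum_{j\ge2}\frac{2y^j}{j(j+1)}$ shows that $\psi(y)/y^2$ is decreasing. Moreover,
$$\psi(\tfrac23)=\ell(\tfrac23)=\ln3-\tfrac23<\tfrac49.$$
For $y\ge\frac23$ we thus have $\psi(y)<y^2$, whereas the right side of (17) is at least $y^2$. Hence $y<\frac23$.

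On $(0,\frac23]$ we have $\psi'=2-2\ell(y)/y^2>0$, so $\psi(y)<\frac49$. Equation (17) gives $z<4p/(9-6p)$, and therefore $w<p/2$. Also $p\rho\le2p(1-p)/(3-2p)\le\frac14$. It follows that
$$\delta\le2w(1-w)\rho+w^2\le p\rho\Big(1-\frac p2\Big)+\frac{p^2}4\le\frac14\Big(1-\frac p2+p^2\Big)<\frac14.$$
This violates the constraint in (a), which proves (a).

For (b), we subtract $(w\partial_w+p\partial_p)(c-\beta\delta)=0$ from $c-\beta\delta$ and obtain
$$c-\beta\delta=\beta w^2(3-2\rho)-\ell(py)-[z-\ln(1+z)].$$
We have $\ell(py)\le p^2\ell(y)=\beta w^2$, and (16) gives $2\beta w^2(1-\rho)=pyz$. Thus
$$c-\beta\delta\ge z(py-z/2)>0,$$
because $z/(py)=\rho/(1-2py)<2$. A negative minimum must therefore have $p=\frac12$, and so lies on the curve (4). The value zero is attained on this curve at $\rho=0$, which proves the formula in (b). Taking $\beta=\beta_c$ gives $c\ge\beta_c\delta$. ∎

## VIII. Proofs of the Main Theorems

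### A. Upper Bounds on the Probability of Low Purity

Fix $1<s<2$, and let $X$ have the law $\gamma$ conditioned on the cone $\{R(X)\le s\|X\|^4\}$. The relative entropy of this law with respect to $\gamma$ is $-\ln\operatorname{Prob}[R(\phi)\le s]$. The law of $\|X\|$ is unchanged by the conditioning, so Theorem 4 applies. By the chain rule,
$$\mathbb E\operatorname{kl}(\nu_Z)=-\tfrac1D\ln\operatorname{Prob}[R(\phi)\le s]+o(1). \tag{18}$$

Both $\|X\|^2$ and $\|X\|^4$ tend to $1$ in $L^1$. Hence there are $\epsilon_n\to0$ such that, with probability tending to one,
$$\big|\mathbb E[\|X\|^2|Z]-1\big|\le\epsilon_n,\qquad W(\nu_Z)\le s+\epsilon_n. \tag{19}$$
Lemma 3 applies to every sequence of laws satisfying (19), so its bound holds uniformly over them. Since $\operatorname{kl}\ge0$, we conclude that
$$\liminf-\tfrac1D\ln\operatorname{Prob}[R(\phi)\le s]\ge\Phi_-(s). \tag{20}$$
With Lemma 4, this proves the lower bounds on the rates in Theorem 1(a) and (b).

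### B. Lower Bounds on the Probability of Low Purity

Let $\nu_n$ be Gaussian laws on $\mathcal K$ whose covariance is $O(1/D)$ in operator norm, with $\mathbb E\|X\|^2\to1$ and $W(\nu_n)\to s'$. The first two terms of (8) vanish, and the third is $O(N/D)$ by (9). The norm $\|X\|_4$ is $N^{1/4}$-Lipschitz, so concentration gives $R(X/\|X\|)\to s'$ in probability.

Every event $\mathcal E$ satisfies $\mathrm{KL}(\nu\|\gamma)\ge-\nu(\mathcal E)\ln\gamma(\mathcal E)-\ln2$. Hence, for every $\eta>0$,
$$-\ln\operatorname{Prob}\big[|R(\phi)-s'|<\eta\big]\le(1+o(1))\big(D\operatorname{kl}(\nu_n)+\ln2\big). \tag{21}$$

*The squeezed condensate.* For any $\rho\in[0,1)$, define $w,a,b$ by the formulas of Theorem 3 and take
$$X=\sqrt w\,I+\sqrt2\,a\operatorname{Re}G+i\sqrt2\,b\operatorname{Im}G.$$
The entrywise real and imaginary parts of $G$ are independent, identically distributed real symmetric matrices in $\mathcal K$. Thus $u=(1-w)\omega$ and $\mathbb E\tau(Y^2)=a^2-b^2=-(1-w)\rho$, so $W\to s_\rho$. By (3), $\operatorname{kl}=-\ln(2ab)=\Phi(s_\rho)$. We apply (21) and let $s_\rho$ increase to $s$. This bounds the rate above by $\Phi(s)$ for all $1<s<2$, and completes the proof of Theorem 1(a).

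*A dilute condensate.* Let $7/4<s<2$ and $\epsilon=4(2-s)$. Given a list of words of length $r=\lceil2\log_dn\rceil$, let $\chi(xy)\in\{0,1\}$ indicate whether a listed word occurs in the cyclic string $xy$. The diagonal projection $P$ with entries $P_{xx}=\chi(xx)$ lies in $\mathcal K$. Adding one word changes $\tau(P)$ by at most $1/n$, so we can choose the list with $\tau(P)\to\epsilon$.

Disjoint windows of a uniform string are independent, and $\epsilon<1$. Hence a given window carries a listed word with probability $O(r/n)$. Windows crossing the two cuts are therefore negligible, and $\chi(xy)=\max(P_{xx},P_{yy})$ for all but a fraction $O(r^2/n)$ of the strings. Take
$$X=\sqrt{1-\epsilon/2}\;P+(1-\chi/2)^{1/2}G,$$
where $\chi$ acts entrywise. As in (2), the terms of $u$ with $k\ne0$ contribute $O(n/N)$ in total. Therefore $\|u+v-(1-\frac\epsilon2)I-\frac12P\|\to0$, and $\mathbb E\|X\|^2\to1$. By (7) and (3),
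$$W\to2-\tfrac\epsilon4\big[1+(1-\epsilon)^2\big]<s,\qquad \operatorname{kl}\to(2\epsilon-\epsilon^2)\ln2<6(2-s).$$
With (21), this completes the proof of Theorem 1(b).

### C. The Separable Phase

Let $E\in\mathcal K$ be the product state $|0\rangle^{\otimes n}$, for which $R(E)=N$. For $s'>s>2$, take $X=G+tE$ with $Nt^4=s'-2$. Then $W\to s'$ and $\operatorname{kl}=t^2$. Applying (21) and letting $s'$ decrease to $s$ bounds the rate in Theorem 1(c) from above.

For the converse, we split the singular values of $G$:
$$R(G)\le F_1+(1-1/n)^{-4}NF_2^4,\qquad F_1=\tau\big[\min(|G|,n^2)^4\big],\qquad F_2=\big\|(|G|-n)_+\big\|.$$
The function $F_1$ is $4n^6$-Lipschitz and has mean at most $2+o(1)$. Fixed deviations of $F_1$ or of $\|G\|$ therefore have probability $e^{-\Omega(D/n^{12})}$, which is negligible on the scale $D/\sqrt N$.

The function $F_2$ is the distance to an operator-norm ball, so it is $1$-Lipschitz. The matrix Gaussian bound [20] gives $\operatorname{Prob}[\|G\|_\infty\ge n]\le2Ne^{-n^2/(2\|\omega\|_\infty)}\to0$. Thus $F_2$ has median zero for large $n$, and $\operatorname{Prob}[NF_2^4\ge x]\le e^{-D\sqrt{x/N}}$. Letting $x$ increase to $s-2$ proves Theorem 1(c). ∎

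### D. The Free Energy

Divide $[1,2]$ into short intervals, apply (20) at their right endpoints below $2$, and bound the remaining probability by one. As the mesh tends to zero, we obtain
$$\liminf-\tfrac1D\ln\mathbb Ee^{-\beta DR}\ge2\beta+\inf(c-\beta\delta).$$
The squeezed condensate bounds the corresponding upper limit by $\Phi(s)+\beta s$ for each $s\in(1,2]$. By Lemma 4(b), the two bounds agree.

Let $\beta(\rho)$ be the right side of (6). Its logarithm is a sum of strictly convex functions on $(0,1)$, up to a constant, and it diverges at both ends. Stationarity in (16) gives
$$\frac d{d\rho}\big[\Phi(s_\rho)+\beta s_\rho\big]=\big(\beta-\beta(\rho)\big)\frac{ds_\rho}{d\rho}.$$
The only possible local minima are therefore $\rho=0$ and the larger root of (6), which increases with $\beta$. By the definition of $\beta_c$, the first is the unique global minimizer for $\beta<\beta_c$, and the second is for $\beta>\beta_c$. At $\beta_c$, the second gives $s_c$.

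Thus $f$ is differentiable at each positive $\beta\ne\beta_c$, with derivative $2$ or $s_\rho$ respectively. Chernoff's bound, applied with $f(\beta\pm\eta)$ for small $\eta$, shows that $R\to f'(\beta)$ under the Gibbs measure. The case $\beta=0$ is the Gaussian computation of Section VIII B with $X=G$. This proves Theorem 2. ∎

### E. The Entanglement Spectrum

Let $1<s\le7/4$. By (18) and Theorem 1(a), $\mathbb E\operatorname{kl}(\nu_Z)\to\Phi(s)$. We also know that $\operatorname{kl}(\nu_Z)\ge\Phi(s)-o(1)$ on the event (19). Hence $\operatorname{kl}(\nu_Z)\to\Phi(s)$ in probability. It suffices to prove the spectral convergence along any sequence of laws that satisfies (19) and $\operatorname{kl}\to\Phi(s)$.

We follow the proof of Lemma 3 for such a sequence. By Lemma 4(a), its limiting parameters must be $(w_\rho,\rho,\frac12)$. The last term of (3) must vanish in the limit, and both inequalities in (15) must become equalities. We write $\approx$ for equality up to $o(1)$ in mean square norm.

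First, Talagrand's inequality gives a coupling with $Y\approx\mathcal B^{-1/2}G$.

Second, $\varphi$ is now strictly convex and strictly decreasing. Hence $\overline{\operatorname{tr}}\,\mathcal C_M^2\to2w^2$ and $\overline{\operatorname{tr}}\,\big(\mathcal C_M|\mathcal C_M-2w|\big)\to0$. By (14), the function $(h+\kappa\lambda)^{-1/2}$ equals $\sqrt2\,b$ at $\lambda=0$ and $\sqrt2\,a$ at $\lambda=2w$. Its squared difference from the affine function with these two values is $O(\lambda|\lambda-2w|)$ on $[0,\infty)$. Therefore
$$\mathcal B^{-1/2}G\approx\sqrt2\,b\,G+\frac{a-b}{\sqrt2\,w}\,\mathcal C_MG.$$

Third, $p=\frac12$ means that $\|v-wI\|\to0$. The polar decomposition then provides unitaries $U$ with $\|M-\sqrt w\,U\|_4\to0$. By (2) and the Cauchy–Schwarz inequality in the state $\Pi/D$,
$$\mathbb E\|BG^*B'\|^2\le(1+o(1))\|B\|_4^2\|B'\|_4^2$$
for all matrices $B,B'$. Hence $vG\approx wG$ and $MG^*M\approx wUG^*U$. Equation (11) and $\overline{\operatorname{tr}}\,\mathcal C_M^2\to2w^2$ show that $\Pi$ asymptotically preserves the norm of $MG^*M$. It follows that $\mathcal C_MG\approx w(G+UG^*U)$.

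With $C=U^*G$, the three steps give
$$U^*X\approx\Xi:=\sqrt w\,I+a\,\frac{C+C^*}{\sqrt2}+b\,\frac{C-C^*}{\sqrt2}.$$

We use the moment comparison of Bandeira, Boedihardjo and van Handel [21, Theorem 2.7]. Let $H=H_0+\sum_ig_iH_i$ be a Hermitian matrix with independent standard Gaussians $g_i$. Replacing the $g_i$ by free semicircular elements changes the $2j$-th root of its mean normalized $2j$-th moment by at most $2j^{3/4}\big(\|\sum_iH_i^2\|_\infty\,\|\operatorname{Cov}(H)\|_\infty\big)^{1/4}$, where $\operatorname{Cov}(H)$ is the covariance matrix of the entries.

For the Hermitian dilation of $\Xi$, these two norms are $O(1)$ and $O(N/D)$, so the error vanishes. The free moments are sums over noncrossing pairings, which we evaluate by removing adjacent pairs. The mean of $\Xi$ is scalar, $\mathbb EC^2=0$, and both $\mathbb ECC^*$ and $\mathbb EC^*C$ tend to $I$ in operator norm. Hence $\mathbb E\tau[(\Xi\Xi^*)^j]$ tends to the $j$-th moment of $\mu_s$.

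The vector of singular values is a Lipschitz function of the matrix. Gaussian concentration therefore gives weak convergence in probability for $\Xi$, and the same Lipschitz bound transfers it to $X/\|X\|$. Finally, the bound $R\le s$ makes $x\ln x$ uniformly integrable, which gives the entropy. This proves Theorem 3. ∎

## IX. Summary and Discussions

We have shown that random zero-momentum states on an even ring have a maximally entangled phase, and that it is entered through a first-order transition. We found the free energy of the half-ring purity at all positive temperatures, together with the rate function and the entanglement spectrum for $1<s\le7/4$.

The reason for the change from the unconstrained case is visible in Lemma 1. A translation invariant state that lowers its purity across one cut must lower it across all rotated cuts as well. The nonlinear adjustments that these cuts require are nearly orthogonal, so they average out. What remains is to change the mean and the covariance of the state.

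The exact rate for $7/4<s<2$ is still open. The dilute construction shows that a maximally entangled condensate is not optimal near $s=2$. We have not treated nonzero momenta, odd rings or unbalanced cuts, and the permutation symmetric case of the question in [6] needs a different method. It would also be interesting to find the rate function of the von Neumann entropy itself, since our proof of Theorem 4 uses the fact that the purity is a polynomial.

## References

[1] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

[2] P. Hayden, D. W. Leung and A. Winter, Commun. Math. Phys. **265**, 95 (2006).

[3] P. Facchi, U. Marzolino, G. Parisi, S. Pascazio and A. Scardicchio, Phys. Rev. Lett. **101**, 050502 (2008).

[4] A. De Pasquale, P. Facchi, G. Parisi, S. Pascazio and A. Scardicchio, Phys. Rev. A **81**, 052324 (2010).

[5] C. Nadal, S. N. Majumdar and M. Vergassola, Phys. Rev. Lett. **104**, 110501 (2010); J. Stat. Phys. **142**, 403 (2011).

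[6] Y. Nakata and M. Murao, *Generic entanglement entropy for quantum states with symmetry*, arXiv:1409.5284.

[7] R. Patil, L. Hackl, G. R. Fagan and M. Rigol, arXiv:2305.11211.

[8] E. Bianchi, P. Donà and E. Muiño, arXiv:2604.26141.

[9] A. Seshadri, V. Madhok and A. Lakshminarayan, arXiv:1806.00113.

[10] J. Caetano and S. Komatsu, J. Stat. Phys. **187**, 30 (2022).

[11] Y. Chiba and Y. Yoneta, Phys. Rev. Lett. **133**, 170404 (2024).

[12] C. D. White, M. Winer and N. Bernstein, arXiv:2601.18869.

[13] S. Chatterjee and A. Dembo, Adv. Math. **299**, 396 (2016).

[14] R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020).

[15] A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory **68**, 7423 (2022).

[16] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).

[17] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).

[18] C. A. McCarthy, Israel J. Math. **5**, 249 (1967).

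[19] Z. Bai and G. H. Golub, Ann. Numer. Math. **4**, 29 (1997).

[20] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[21] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Invent. Math. **234**, 419 (2023).
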